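\documentclass[a4paper,10pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\be}{\boldsymbol{\varepsilon}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\re}{Re}

\title{Deconvolving the signal: estimation of hidden nonlinear autoregressions
under light-tailed noise of unknown law and unknown memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

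\begin{document}
\maketitle

\begin{abstract}
We consider an autoregression with Gaussian innovations and drift $\phi x+h(x)$, where
$0<|\phi|<1$ and $h$ is bounded, non-constant and convergent at $\pm\infty$. It is observed
with an independent additive noise whose law and serial dependence are both unknown. We prove
that the complex zeros of the Laplace transform of the hidden process contain an irreducible
piece which determines its law, within this class, up to a translation. Noise with all
exponential moments cannot remove these zeros. As a consequence, any finite sum of independent
autoregressions of this kind is identified from a single series in the presence of Gaussian,
light-tailed linear and finitely dependent noise.

For smooth identifiable parametric families we construct a contrast which divides by the
transform of the signal instead of that of the noise. For every noise sequence with a bounded
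empirical exponential moment, it yields a confidence region covered by a bounded number of
shrinking balls. Its minimizer is $\sqrt n$-consistent uniformly over all noise sequences
below a fixed size. It is asymptotically normal under stationary ergodic Gaussian or
light-tailed linear noise of any size and any memory. When $h$ is constant, no estimator is
consistent over these classes of noise.
\end{abstract}

\section{Introduction}

We study the \emph{hidden stochastic model}
\begin{equation}\label{mod}
\left\lbrace\begin{array}{l}
Y_i=X_i+\varepsilon_i,\\
X_{i+1}=b(X_i)+\eta_{i+1},\qquad b(x)=\phi x+h(x),
\end{array}\right.
\end{equation}
in which only the $Y_i$ are observed and the noise process $\varepsilon$ is independent of
$X$. We write $\M$ for the class of stationary solutions $X$ such that:
\begin{itemize}
\item the $\eta_i$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and $0<|\phi|<1$;
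\item $h$ is bounded and Borel, has limits $h_\pm$ at $\pm\infty$, and is not almost
everywhere constant.
\end{itemize}
We ask what can be learnt about $b$ and $\sigma$ when neither the law nor the serial
dependence of $\varepsilon$ is known. A constant can always be moved from $X$ to
$\varepsilon$, so the answer is at best up to a translation of $X$.\\

Deconvolution methods for hidden autoregressions usually take the noise to be i.i.d.\ with a
known density. Comte and Taupin \cite{CT01} and Dedecker, Samson and Taupin \cite{DST14}
treat parametric drifts in this way, and Comte, Lacour and Rozenholc \cite{CLR10} treat
nonparametric ones. Our starting point is El Kolei \cite{EK13}, who estimates the drift and
the innovation variance together by minimizing a deconvolution contrast. Remark~1 of that
paper regards a known noise variance as unrealistic but needed for identifiability, and
Remark~2 suggests that serially correlated errors could be allowed. The contrast used there,
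however, relies on $\E[\varepsilon_2\mid\varepsilon_1]=0$.

Gassiat and Rousseau \cite{GR16} and Gassiat, Le Corff and Leh\'ericy \cite{GLL20,GLL22}
showed that the law of the noise need not be known. These are the closest earlier results.
They require the noise to have independent coordinates or blocks, so that the dependence seen
in the data can be attributed to the signal. In another direction, Gaussian noise with an
unknown spectrum is classically removed by higher-order cumulants \cite{Me91}. We know of no
published result on (\ref{mod}) which leaves both the law and the memory of the noise free.
For a linear drift there can be none (Remark~\ref{linear}). Nonlinearity is known to help
identification in regression with measurement error \cite{SH13}.\\

Our approach exchanges the roles of signal and noise. The Laplace transform of a block of
observations is the product of the transforms of the signal and of the noise. If we divide it
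by the transform of the true signal, we obtain a holomorphic function, whatever the
light-tailed noise may be. If we divide by the transform of a wrong signal, we expect poles.
Our contrast measures these poles.

Zeros of entire transforms are a classical tool for decomposing probability laws \cite{LO77},
and they enter the proofs of \cite{GLL20,GLL22}. Separating convolution factors by their
``zero sheets'' was proposed for images by Lane and Bates \cite{LB87}, who rely on the
transforms of typical images being irreducible. In (\ref{mod}) the transform has no closed
form, and our main task is to prove that its zeros carry enough information for \emph{every}
member of $\M$. We exhibit an irreducible piece of the zero set which no other member of $\M$
shares, apart from translates. For smooth families we also prove that the zeros move at first
order with the parameter, which gives the rate $\sqrt n$. No mixing condition on the noise is
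used.\\

\textbf{Applications:} We treat \emph{(i)} the logistic and exponential autoregressions with
coloured measurement noise, and \emph{(ii)} a Stochastic Volatility (SV) model whose
log-volatility is a nonlinear autoregression plus a second factor with unspecified dynamics.\\

\textbf{Organization of the paper:} Section~\ref{procedure} defines the estimator and
Section~\ref{properties} states the results. Section~\ref{applications} contains the
applications. Standard tools are recalled in Appendix~\ref{tools} and the proofs are in
Appendices~\ref{proofident}--\ref{proofappl}.\\

\textbf{Notations:} A process $W$ is \emph{light-tailed} if $\E e^{A|W_i|}<\infty$ for all
$A$ and $i$. Its Laplace transform $L^W(z)=\E\exp(z_1W_1+\dots+z_mW_m)$ is then entire on each
$\C^m$, and we identify $\C^m$ with $\C^m\times\{0\}\subset\C^{m+1}$. We write
$z\cdot x=\sum z_ix_i$, and $|\cdot|$ is the Euclidean norm. Blocks of length $m$ are in bold:
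$\Y_i=(Y_i,\dots,Y_{i+m-1})$. A dot denotes the derivative in $\theta$ along a given direction
and a prime the derivative in $x$. The positive constants $c,C$ may change from line to line.

\subsection{Procedure: Contrast estimator}\label{procedure}

\textbf{Some assumptions.} For estimation we consider a family
$(\phi_\theta,\sigma_\theta,h_\theta)$ indexed by a compact set $\Theta\subset\R^r$. We write
$b_\theta$ for the drift, $L_\theta$ for the Laplace transform of $X$ and $\theta_0$ for the
true value.

\begin{description}
\item[(P1)] (Regularity) The map $\theta\mapsto(\phi_\theta,\sigma_\theta,h_\theta)$ is
continuously differentiable from a neighbourhood of $\Theta$ into $\R^2\times C_b(\R)$, with
the uniform norm. Each $\theta$ defines a member of $\M$, with $h_\theta$ of class $C^1$ and
$h_\theta'(x)\to0$ as $|x|\to\infty$.
\item[(P2)] (No translation) Distinct points of $\Theta$ give distinct laws to the process
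$(X_i-\E X_i)_i$. At no point of $\Theta$ is there a non-zero direction along which
$\dot\sigma=0$ and $\dot b=c\,(1-b_\theta')$ for some $c\in\R$.
\end{description}
Since $X+c$ has drift $c+b(\cdot-c)$, the second part of (P2) is the infinitesimal form of the
first. Thus (P2) asks only for regular identifiability when the noise is an unknown constant.\\

\textbf{The procedure.} Fix a block length $m$ and a ball $B=\{z\in\C^m:|z|\le\rho\}$. We
observe $Y_1,\dots,Y_{n+m-1}$ and set
\[
\widehat L_n(z)=\frac1n\sum_{i=1}^ne^{z\cdot\Y_i},\qquad
N_n(z)=\frac1n\sum_{i=1}^ne^{z\cdot\be_i}.
\]
The function $N_n$ is unobserved, but it is entire, and
\begin{equation}\label{cond}
\E[\widehat L_n(z)\mid\varepsilon]=L_{\theta_0}(z)N_n(z).
\end{equation}
Let $\Pi$ be the orthogonal projection of $\mathbb L^2(B)$ which keeps the strictly negative
Fourier modes of a function on each circle $\{\lambda z:|\lambda|=1\}$. It annihilates
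holomorphic functions, and it commutes with multiplication by functions that are constant on
these circles. To divide by $L_\theta$ safely, put
\[
\varpi_\theta(z)=\min_{|\lambda|=1}|L_\theta(\lambda z)|^2,\qquad
\kappa_\theta=\frac{\varpi_\theta}{L_\theta},\qquad
M(\theta,H)=\Pi[\kappa_\theta H],
\]
with $\kappa_\theta=0$ where $L_\theta=0$. The contrast and the estimator are
\begin{equation}\label{contrast}
\mathcal C_n(\theta)=\|M(\theta,\widehat L_n)\|_{\mathbb L^2(B)},\qquad
\widehat\theta_n\in\arg\min_{\theta\in\Theta}\mathcal C_n(\theta).
\end{equation}
By (\ref{cond}),
$\E[M(\theta_0,\widehat L_n)\mid\varepsilon]=\varpi_{\theta_0}\Pi N_n=0$ for every realization
of the noise.

\begin{remark}\label{swap}
If the noise is itself an autoregression with parameter $\theta_1\in\Theta$, no method can
tell $\theta_0$ from $\theta_1$. For unrestricted noise one must therefore allow a list of
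answers. We define the list $\mathcal L_n$ as follows. Start from the set
$\{\mathcal C_n\le n^{-1/2}\log n\}$, select a minimizer of $\mathcal C_n$ in it, delete the
open ball of radius $1/\log n$ around that point, and repeat until nothing is left.
\end{remark}

\begin{remark}\label{linear}
Nonlinearity cannot be dispensed with. Let $h=0$ and let $S_\theta$ be the spectral density of
$X$, with $\theta=(\phi,\sigma)$. Take $\delta>0$ and $\theta_1$ so close to $\theta_0$ that
$|S_{\theta_1}-S_{\theta_0}|<\delta$. Then $\theta_0$ with Gaussian noise of spectral density
$\delta+S_{\theta_1}-S_{\theta_0}$, and $\theta_1$ with Gaussian noise of spectral density
$\delta$, give the same law to $Y$. The noise may be as small as we like.
\end{remark}

\subsection{Identifiability and asymptotic properties of the Contrast estimator}
\label{properties}

The ambiguity of Remark~\ref{swap} does not occur in the following class of noises.

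\begin{definition}
A light-tailed process is \emph{flat} if, on each $\C^m$, the zero set of its Laplace
transform is a union, possibly empty, of complex affine hyperplanes.
\end{definition}

Gaussian processes with any mean and covariance are flat, and so are deterministic sequences.
Linear processes $\sum_ja_j\xi_{i-j}$, with $\sum a_j^2<\infty$ and $\xi_j$ i.i.d., centered
and light-tailed, are also flat: their transform is a convergent product of functions of one
linear form each. Independent sums of flat processes are flat. Long memory is allowed.

The first theorem is nonparametric and uses neither (P1) nor (P2).

\begin{theorem}\label{ident}
\begin{enumerate}
\item[(a)] Let $Y=X^{(1)}+\dots+X^{(K)}+\varepsilon+\xi$ be a sum of independent processes,
where the $X^{(j)}$ are centered members of $\M$, $\varepsilon$ is flat, and $\xi$ is
$q$-dependent for some $q$, with no moment condition. Among all representations of this form,
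the law of $Y$ determines $K$ and, up to their order, the laws of the $X^{(j)}$.
\item[(b)] Let $Y$ be any light-tailed process. At most countably many laws of centered
$X\in\M$ allow a representation $Y\overset d=X+\varepsilon$ with $\varepsilon$ an arbitrary
process independent of $X$.
\end{enumerate}
\end{theorem}

In the next two theorems we assume (P1) and (P2), and we fix $m\ge m_0$ and $\rho\ge\rho_0$.
The thresholds $m_0,\rho_0$ are given by Lemma~\ref{choice} and depend on the parametric
family only. Theorem~\ref{finite} is stated for a deterministic noise sequence. It applies to
random noise by conditioning.

\begin{theorem}\label{finite}
For each $A\ge1$ there are constants $C_1,C_2,c,K$ such that the following holds for all $n$,
all $\theta_0\in\Theta$ and every real sequence $\varepsilon$ with
$n^{-1}\sum_{i\le n}e^{8\rho|\be_i|}\le A$.
\begin{enumerate}
\item[(a)] For $0<\alpha<1$, with probability at least $1-\alpha$, the set
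$\{\theta:\mathcal C_n(\theta)\le C_1(\alpha n)^{-1/2}\}$ contains $\theta_0$ and is covered
by $K$ balls of radius $C_2(\alpha n)^{-c}$.
\item[(b)] If moreover $|N_n|\ge\delta>0$ on $B$, then
\[
\E|\widehat\theta_n-\theta_0|^2\le C_{A,\delta}/n .
\]
When $A\le25$, this additional condition always holds with $\delta=1/2$.
\end{enumerate}
\end{theorem}

So there is a fixed positive noise level below which no noise sequence, whatever its
structure, can spoil the parametric rate. This should be compared with Remark~\ref{linear}.

For stationary noise with transform $N=L^\varepsilon$, and for $1\le k,l\le r$, introduce
\[
D_k=M\Big(\theta_0,N\frac{\partial L_\theta}{\partial\theta_k}\Big|_{\theta_0}\Big),\qquad
\mathcal I_{kl}=\re\langle D_k,D_l\rangle,\qquad
\Psi_k(y)=\re\int_B\kappa_{\theta_0}(z)e^{z\cdot y}\overline{D_k(z)}\,dz,
\]
and $\Omega=\sum_{j\in\mathbb Z}\E[\Psi(\Y_0)\Psi(\Y_j)^{\top}]$.

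\begin{theorem}\label{clt}
Let $\theta_0$ be interior to $\Theta$ and let $\varepsilon$ be stationary, ergodic and
light-tailed.
\begin{enumerate}
\item[(a)] If $\varepsilon$ is flat, or if $N$ has no zero in $B$, then $\mathcal I$ is
invertible and
\begin{equation}\label{normal}
\sqrt n(\widehat\theta_n-\theta_0)\longrightarrow
\mathcal N(0,\mathcal I^{-1}\Omega\mathcal I^{-1})\quad\text{in law.}
\end{equation}
\item[(b)] In all cases there is a constant $K$ such that $\mathcal L_n$ has at most $K$
points with probability tending to one. If $\mathcal I$ is invertible, the point of
$\mathcal L_n$ nearest to $\theta_0$ satisfies (\ref{normal}). If $\varepsilon$ is replaced by
$a\varepsilon$, then $\mathcal I$ is invertible for all $a$ outside a discrete subset of $\R$.
\end{enumerate}
\end{theorem}

We now describe the strategy of the proof. Suppose that $h$ exceeds $h_+$ somewhere. We tilt
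the law of $X$ by $\exp(wX_1+R(X_2-\phi X_1))$ with $R$ large. This rewards large values of
$h(X_1)$, while $w>0$ pushes $X_1$ to the right. For a suitable $w$ of order $\sqrt R$, two
phases have equal weight: either $X_1=o(\sqrt R)$, or $X_1$ is of order $\sqrt R$. The Laplace
transform then has a simple zero near the real axis. This is the mechanism that produces
Lee--Yang zeros at a first-order phase transition \cite{YL52,BBCKK04}.

Next we wait until the first phase has returned to equilibrium, while the second is still far
out, where the drift is almost linear. A bounded tilt applied at that time displaces the zero.
The displacement is proportional to the logarithm of a ratio of two Laplace transforms, that
of the stationary process and that of a Gaussian one. A single branch of zeros therefore
records the whole law of $X$, which gives Theorem~\ref{ident}. The rate $\sqrt n$ needs an
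infinitesimal statement, Lemma~\ref{rigid}, which we prove separately from pairs of
consecutive variables.

\section{Applications}\label{applications}

\subsection{Contrast estimator for two nonlinear autoregressions with coloured noise}

\begin{corollary}\label{examples}
Assumptions (P1) and (P2) hold for the logistic drift
$b(x)=\phi x+\beta_0+\beta\tanh(\lambda x)$ and for the exponential drift
$b(x)=(\phi+\beta e^{-\lambda x^2})x$ of \cite{HO81}. Here all the coefficients and $\sigma$
are unknown, and range over a compact set on which $0<|\phi|<1$, $\beta\neq0$, $\lambda>0$ and
$\sigma>0$.
\end{corollary}

In these models all parameters are therefore estimated at rate $\sqrt n$ when the noise is,
for instance, a light-tailed long-memory linear process with unknown filter and unknown
innovation law.

\subsection{Contrast estimator for a two-factor SV model}

Consider returns
\[
\mathcal R_i=\exp\Big(\frac{X_i+\varepsilon_i}2\Big)\xi_i,
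\]
where $X\in\M$, the $\xi_i$ are i.i.d.\ with no atom at $0$, and $\varepsilon$ is a second
volatility factor. The three processes are independent. We observe
$Y_i=\log\mathcal R_i^2=X_i+\varepsilon_i+\log\xi_i^2$. If $\varepsilon$ is flat,
Theorem~\ref{ident}(a) identifies the law of $X-\E X$ without any knowledge of the laws of
$\varepsilon$ and $\xi$.

For estimation, let $\xi_i\sim\mathcal N(0,1)$. The variable $\log\xi_i^2$ is not
light-tailed, so we first remove it with the deconvolution operator used in
\cite{CLR10,EK13}. Write $v^*(t)=\int e^{\ii tx}v(x)dx$ and let $\varphi$ be the
characteristic function of $\log\xi_1^2$. For $z\in\C$ and $T>0$ put
\[
v_z(x)=e^{zx}\,\mathbb P(|x+\xi_1|\le T),\qquad
u_z(y)=\frac1{2\pi}\int e^{\ii ty}\frac{v_z^*(-t)}{\varphi(t)}\,dt .
\]
In (\ref{contrast}) we replace $\widehat L_n(z)$ by
$\widehat L^{\,T}_n(z)=n^{-1}\sum_{i\le n}\prod_{j\le m}u_{z_j}(Y_{i+j-1})$.

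\begin{corollary}\label{sv}
Assume (P1) and (P2), let $m\ge m_0$ and $\rho\ge\rho_0$, and let $\theta_0$ and $\varepsilon$
be as in Theorem~\ref{clt}(a). For $0<\delta<1/2$ and $T=\delta\log n/(3m\rho)$, the resulting
estimator satisfies $\widehat\theta_n-\theta_0=O_{\mathbb P}(n^{-1/2+\delta})$.
\end{corollary}

\subsection{Summary and Conclusions}

A linear Gaussian autoregression cannot be separated from a noise of unknown memory. Any
bounded non-constant perturbation of the drift with limits at infinity changes this, because
the signal then leaves zeros in the Laplace transform which identify it.

Our proofs use Gaussian innovations and a drift with the same non-zero slope at both ends.
Threshold models with two different outer slopes are not covered. The values $m_0,\rho_0$ and
the constants come from compactness arguments, so they are not explicit and may be large when
the drift is nearly linear. We make no claim about efficiency or numerical performance.

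\appendix

\section{Tools}\label{tools}

\textbf{The chain.} Let $X\in\M$ have kernel $P$, invariant law $\mu$ and invariant density
$f$, which is smooth and positive. Put $\gamma^2=\sigma^2/(1-\phi^2)$,
$V(x)=e^{\epsilon x^2}$ and $\|g\|_V=\sup|g|/V$. For small $\epsilon$, a Gaussian integral
gives $PV\le CV^\beta$ with $\beta<1$. The transition density is also bounded below on compact
sets. Harris' theorem \cite{HM11} then gives
\begin{equation}\label{harris}
|P^jg(x)-\mu(g)|\le C\varrho^j\|g\|_VV(x),
\end{equation}
with $C$ and $\varrho<1$ depending only on these bounds. Iterating (\ref{mod}),
\begin{equation}\label{gauss}
X_i=G_i+\sum_{j\ge0}\phi^jh(X_{i-1-j}),\qquad
G_i=\sum_{j\ge0}\phi^j\eta_{i-j}\sim\mathcal N(0,\gamma^2).
\end{equation}
So $X_i-G_i$ is bounded, $X$ is light-tailed, and we may assume $\mu(V^4)<\infty$.

Under (P1) these bounds are uniform in $\theta$ near $\Theta$. The derivative $S(x,y)$ of the
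log transition density along a direction satisfies $|S|\le C(1+x^2+y^2)$. After increasing
$\beta<1$, we thus have $\int|S(x,y)|V(y)P(x,dy)\le CV(x)^\beta$. Since $V^{\beta-1}$ decays
faster than any exponential, the operators $g\mapsto e^{zx}P_\theta g$ are continuously
differentiable in $\theta$ for the operator norm induced by $\|\cdot\|_V$, locally uniformly
in $z\in\C$. The identity
$\mu_{\theta_1}-\mu_\theta=\mu_{\theta_1}(P_{\theta_1}-P_\theta)\sum_j(P_\theta^j-\mu_\theta)$
shows that $\mu_\theta$ is continuously differentiable in the dual norm. Its derivative has a
density $\dot f$ with $\int V|\dot f|<\infty$, and
\begin{equation}\label{mudot}
\int g\dot f=\sum_{j\ge0}\E\big[S(X_0,X_1)\,P^jg(X_1)\big].
\end{equation}
Hence $L_\theta$ and $\nabla_\theta L_\theta$ are entire in $z$ and jointly continuous in
$(\theta,z)$.\\

\textbf{Analytic sets} (see \cite{Ch89}). The zero set of a non-zero entire function is a
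locally finite union of irreducible hypersurfaces, its \emph{components}. They are the
closures of the connected components of its regular part. The number of components through a
point is at most the order of vanishing there. An analytic set which contains a non-empty open
piece of an irreducible set contains all of it. If a finite product vanishes on an irreducible
set, one of its factors does. Finally, the set where a quotient of holomorphic functions fails
to be holomorphic is empty or a hypersurface, and the modulus of the quotient tends to infinity
at the points of a dense subset of it.

\begin{lemma}\label{krein}
Let $F$ be entire and, in each half-plane $\pm\re z>0$, a quotient of two bounded holomorphic
functions. If $F(x)=o(|x|^{k+1})$ as $x\to\pm\infty$ in $\R$, then $F$ is a polynomial of
degree at most $k$.
\end{lemma}

\begin{proof}
By Krein's theorem \cite[Theorems 6.17 and 6.18]{RR94}, a non-zero function with the first
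property has exponential type equal to the larger of the two numbers
$\limsup_{x\to\pm\infty}|x|^{-1}\log|F(x)|$. So $F$ has type zero. By the
Phragm\'en--Lindel\"of principle, a function of type zero with polynomial growth on a line is
a polynomial.
\end{proof}

\section{Proof of Theorem \ref{ident}}\label{proofident}

To \emph{tilt} a law by a real random variable $H$ means to multiply it by $e^H/\E e^H$.

\subsection{Two phases}

\begin{lemma}\label{phases}
Let $X\in\M$, $s\in\{-1,1\}$ and $\Delta=\esssup(sh)-sh_+\ge0$. Along a sequence $R\to\infty$,
let $w$ be real with $w/\sqrt R\to\omega>0$. Let $e_R$ be real functions with
\begin{equation}\label{remainder}
\sup_x|e_R(x)|=O(R),\qquad\sup_{|x|\le A\sqrt R}|e_R(x)|=o(R)\quad\text{for every }A.
\end{equation}
Consider the law of $y=x/\sqrt R$ under the probability proportional to
$e^{wx+sRh(x)+e_R(x)}f(x)dx$. Its exponential moments of every order stay bounded, and its
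limit points are carried by $\{0,\gamma^2\omega\}$. It converges to $\delta_0$ if
$\gamma^2\omega^2<2\Delta$, and to $\delta_{\gamma^2\omega}$ if $\gamma^2\omega^2>2\Delta$.
\end{lemma}

\begin{proof}
Replace $sh$ by $sh-sh_+$ in the exponent. This function is at most $\Delta$ almost everywhere
and tends to $0$ at $+\infty$. Put $J(y)=\omega y-y^2/(2\gamma^2)$. By (\ref{gauss}), for
every non-degenerate interval $I$,
\[
R^{-1}\log\E\big[e^{wX_1};X_1/\sqrt R\in I\big]\longrightarrow\sup_IJ .
\]
Call $R^{-1}\log$ of the unnormalized mass of a set its rate. For $0<\delta<A$ we obtain the
following asymptotic bounds.
\begin{itemize}
\item A non-degenerate compact interval $I\subset(0,\infty)$ has rate $\sup_IJ$.
\item The set $[-A,-\delta]$ has rate at most $\Delta+J(-\delta)<\Delta$.
\item The set $[-\delta,\delta]$ has rate at most $\Delta+\omega\delta$. It has rate at least
$\Delta$, as one sees by integrating over a fixed bounded set of $x$, of positive measure, on
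which $sh-sh_+$ is close to $\Delta$.
\item The set $\{|y|\ge A\}$ has rate at most $C+\sup_{|y|\ge A}J$, which is negative for
large $A$. Inserting a factor $e^{A_1|y|}$ with $A_1$ fixed does not change this bound.
\end{itemize}
The function $J$ has its unique maximum $\gamma^2\omega^2/2$ at $\gamma^2\omega$. All the
claims follow by comparing these rates.
\end{proof}

\subsection{A branch of zeros}

Fix $q\ge0$ and a centered $X\in\M$ with transform $L$. Since $h$ is not constant, we can
choose $s$ so that $\Delta>0$. Put
\[
\omega=\sqrt{2\Delta}/\gamma,\qquad d=\gamma^2\omega,\qquad
U_i=X_i-\phi X_{i-1}=h(X_{i-1})+\eta_i .
\]
Let $E_m=\{z\in\C^m:z_i=0\text{ for }4\le i\le q+3\}$. For $z\in E_m$ write $z=z^-+z^+$,
where $z^-$ keeps the first three coordinates. For $w\in\C$, $R>0$, $a\in[0,1]$, $k\ge q+4$
and $t\in\R^l$, define $z=z(w;R,a,k,t)\in E_{k+l}$ by the identity
\[
z\cdot x=wx_1+sR(x_2-\phi x_1)-a\phi sR(x_3-\phi x_2)
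+\sum_{j=1}^lt_j(x_{k+j}-\phi x_{k+j-1}).
\]

Let $\E^\circ$ be the expectation under which the means of $\eta_2,\eta_3,\eta_{k+j}$ are
shifted to $\sigma^2sR$, $-a\sigma^2\phi sR$, $\sigma^2t_j$. Let $h_s$ be the limit of $h$ at
$s\infty$. Completing the squares gives
\begin{align}
\E[e^{z\cdot X}\mid X_1=x]&=c(R,a,t)\,e^{wx+sRh(x)+e_R(x)},\qquad c(R,a,t)>0,\nonumber\\
e^{e_R(x)}&=\E^\circ\Big[\exp\Big(-a\phi sR\,(h(X_2)-h_s)+\sum_jt_jh(X_{k+j-1})\Big)
\,\Big|\,X_1=x\Big].\label{girsanov}
\end{align}
The exponent in (\ref{girsanov}) is always $O(R)$. If $|x|\le A\sqrt R$, then
$sX_2\ge\sigma^2R/2$ outside an event of probability $e^{-cR^2}$, and the exponent is then
$o(R)$. So (\ref{remainder}) holds uniformly in $a$, $k$ and $t$ in a bounded subset of
$\R^l$. The same computation applies to any other member of $\M$ with the same $\phi$.

For real $w$, the probability of $\{X_1>d\sqrt R/2\}$ under the tilt by $z\cdot X$ increases
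strictly from $0$ to $1$. Let $w^*=w^*(R,a,k,t)$ be the point where it equals $1/2$. This
point is continuous in $(R,a,t)$. Lemma~\ref{phases}, applied on either side of $\omega$,
shows that $w^*/\sqrt R\to\omega$. Applied at $w^*$, it shows that $X_1/\sqrt R$ tends in law
to $(\delta_0+\delta_d)/2$. Therefore
\[
\frac{L(z(w^*+\tau/\sqrt R;R,a,k,t))}{L(z(w^*;R,a,k,t))}\longrightarrow\frac{1+e^{d\tau}}2
\]
locally uniformly in $\tau\in\C$. This holds along arbitrary sequences of parameters, hence
uniformly in $a$, $k$ and bounded $t\in\R^l$.

By Rouch\'e's theorem, for large $R$ the left side has exactly one zero in the disc
$|d\tau-\ii\pi|\le1$. This zero is simple and tends to $\ii\pi/d$. Let $w^\circ(R,a,k,t)$ be
the corresponding value of $w$, and $Z(R,a,k,t)$ the corresponding point $z$. This point is
continuous in $(R,a,t)$. It is a regular point of the zero set of $L$ in each $E_m$ containing
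it, because $\partial L/\partial z_1\ne0$ there.

The points $Z(R)=Z(R,0,k,0)$, for $R\ge R_0$, form a curve in $\C^2$. For $m\ge2$, let $\Z_m$
be the component of the zero set of $L$ in $E_m$ which contains this curve. Near $Z(R_0)$ the
zero set of $L$ in $E_{m+1}$ coincides with $\Z_{m+1}$. So $\Z_{m+1}$ contains an open piece
of $\Z_m$, hence all of it. Put
\[
\Z=\bigcup_{m\ge2}\Z_m .
\]
Moving $a$ from $0$ to $1$, and then moving the last argument from $0$ to $t$, gives a path of
regular points. Hence
\begin{equation}\label{member}
Z(R,1,k,t)\in\Z\quad\text{for all }k\ge q+4\text{ and all }R\ge R_0(t).
\end{equation}

\subsection{The position of the zero}

For $t\in\R^l$ let $\Lambda_t(x)=\E[\exp\sum_{j\le l}t_jU_j\mid X_0=x]$. Completing the
squares again shows that $\Lambda_t$ is a bounded function, and that as $x\to+\infty$ it tends
to
\[
\Lambda_\infty(t)=\exp\Big(\frac{\sigma^2|t|^2}2+\sum_jt_jh_{\operatorname{sign}(\phi^{j-1})}\Big).
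\]
Put $\Lambda(t)=\mu(\Lambda_t)=L^U(t)$ and $g=\log(\Lambda/\Lambda_\infty)$. Let
$w_R=w^*(R,1,k,0)$, which does not depend on $k$. Objects attached to a second process
$\tilde X$ carry a tilde.

\begin{lemma}\label{position}
Let $\tilde X\in\M$ have $\tilde\phi=\phi$, the case $\tilde X=X$ being allowed, and let
$\tilde d=\tilde\gamma^2\omega$. There are a sequence $R\to\infty$, integers $k=k(R)\to\infty$
and $p\in[0,1]$ such that, for all $l$ and $t\in\R^l$, locally uniformly in $\tau$,
\begin{gather}
\frac{\tilde L(z(w_R+\tau/\sqrt R;R,1,k,t))}{\tilde L(z(w_R;R,1,k,0))}\longrightarrow
p\,\tilde\Lambda(t)+(1-p)e^{\tilde d\tau}\tilde\Lambda_\infty(t),\label{limit}\\
d\sqrt R\,\big(w^\circ(R,1,k,t)-w_R\big)\longrightarrow g(t)+\ii\pi.\label{zero}
\end{gather}
\end{lemma}

\begin{proof}
Let $Q_R$ and $\tilde Q_R$ be the laws of the two processes under the tilt defined by
$z(w_R;R,1,k,0)$. By Lemma~\ref{phases}, along a subsequence, $\tilde X_1/\sqrt R$ tends in
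law to $p\delta_0+(1-p)\delta_{\tilde d}$ for some $p$. For $X$ the same holds with $1/2$ and
$d$. The argument below is written for $X$ and applies equally to $\tilde X$.

Put $\eta_2^\circ=\eta_2-\sigma^2sR$ and $\eta_3^\circ=\eta_3+\sigma^2\phi sR$. The two shifts
cancel at time $3$:
\[
X_3=\phi^2X_1+\phi\eta_2^\circ+\eta_3^\circ+O(1).
\]
Under $Q_R$ we have $\eta_3^\circ\sim\mathcal N(0,\sigma^2)$. Given $X_1=x$, the density of
$\eta_2^\circ$ with respect to $\mathcal N(0,\sigma^2)$ is
$\exp(-\phi sR(h(X_2)-h_s)-e_R(x))$. For $|x|\le A\sqrt R$, this density is $e^{O(R)}$
everywhere and $e^{o(R)}$ on $\{|\eta_2^\circ|\le\sigma^2R/4\}$. The Gaussian tail bound then
gives $\eta_2^\circ/\sqrt R\to0$ in probability.

Hence there is $\delta_R\to0$, with $\delta_R\ge R^{-1/4}$ and valid for both processes, such
that with probability tending to one the vector $(X_1,X_3)/\sqrt R$ is within $\delta_R$
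either of $(0,0)$ (first phase) or of $(d,\phi^2d)$ (second phase).

After time $3$ the chain moves with its original kernel $P$, and $X_{3+j}-\phi^jX_3$ is tight
uniformly in $j$ and $X_3$. Choose even integers $j_0,j_1$ with
\[
\phi^{j_0}\asymp\frac1{\delta_R\sqrt R},\qquad\phi^{j_1}\asymp\frac1{\sqrt{\delta_RR}},
\]
and set $k=3+j_1$. In the first phase $X_{3+j_0}$ is tight and $j_1-j_0\to\infty$. By
(\ref{harris}), the conditional law of $X_k$ tends to $\mu$ in total variation. In the second
phase $X_k\to+\infty$ in probability, since $\phi^{j_1}\sqrt R\to\infty$.

The left side of (\ref{limit}) is the $\tilde Q_R$-expectation of
$e^{\tau\tilde X_1/\sqrt R}\tilde\Lambda_t(\tilde X_k)$. The exponential moments in
Lemma~\ref{phases} give uniform integrability, so (\ref{limit}) follows.

For $X$ and real $\tau$, the events $\{X_1\le d\sqrt R/2\}$ and $\{X_1>d\sqrt R/2\}$
contribute $\Lambda(t)/2$ and $e^{d\tau}\Lambda_\infty(t)/2$ in the limit. The ratio of the
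two contributions is monotone in $\tau$, so
$d\sqrt R\,(w^*(R,1,k,t)-w_R)\to g(t)$. Since $d\sqrt R\,(w^\circ-w^*)\to\ii\pi$, this proves
(\ref{zero}).
\end{proof}

\subsection{The branch determines the process}

Below, ``vanishes on $\Z$'' means ``vanishes at every point of $\Z$''.

\begin{proposition}\label{finger}
\begin{enumerate}
\item[(a)] If a finite product of functions, each entire on every $E_m$, vanishes on $\Z$,
then one of the factors vanishes on $\Z$.
\item[(b)] If $\tilde X\in\M$ is centered and $\tilde L$ vanishes on $\Z$, then $\tilde X$ has
the law of $X$.
\item[(c)] The transform of a flat process does not vanish on $\Z$.
\item[(d)] If $W$ is light-tailed, neither $z\mapsto L^W(z^-)$ nor $z\mapsto L^W(z^+)$
vanishes on $\Z$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) One factor vanishes on $\Z_m$ for infinitely many $m$, and these sets increase.

(b) \emph{Step 1: $\tilde\phi=\phi$.} Suppose not. Then $\tilde L(Z(R))$ is a positive
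multiple of
\[
\E\exp\big((v+\tau_R/\sqrt R)\tilde X_1+sR\tilde h(\tilde X_1)\big),
\]
where $\tau_R\to\ii\pi/d$ and $v=w^*(R,0,k,0)+(\tilde\phi-\phi)sR$ is real with $|v|\asymp R$.
Let $\mathbb G$ be the law tilted by $v\tilde G_1$. Under $\mathbb G$ we have
$\tilde G_{1-j}\sim\mathcal N(\tilde\gamma^2\tilde\phi^jv,\tilde\gamma^2)$. By (\ref{gauss}),
the law $Q$ tilted by $v\tilde X_1+sR\tilde h(\tilde X_1)$ is $\mathbb G$ tilted by
\[
H=sR\,\tilde h(\tilde X_1)+v\sum_{j\ge0}\tilde\phi^j\tilde h(\tilde X_{-j})=O(R).
\]
Fix $j_0$ and recall that $\tilde\phi\ne0$. Outside an event of $\mathbb G$-probability
$e^{-cR^2}$, each of $\tilde X_1,\dots,\tilde X_{-j_0}$ is of order $R$ with a deterministic
sign. On that complement, $H$ is within $R(o(1)+C|\tilde\phi|^{j_0})$ of a constant. Moreover
\[
\mathbb G\big(|\tilde G_1-\tilde\gamma^2v|>y\sqrt R\big)\le2e^{-y^2R/(2\tilde\gamma^2)}.
\]
Since $j_0$ is arbitrary, $y_R=(\tilde X_1-\tilde\gamma^2v)/\sqrt R$ tends to $0$ in
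$Q$-probability. Since $H=O(R)$, its exponential moments stay bounded. So
$\E_Qe^{\tau_Ry_R}\to1$, and $\tilde L(Z(R))\ne0$ for large $R$. This is a contradiction.

\emph{Step 2.} Put $\nu=\tilde d/d=\tilde\sigma^2/\sigma^2$. By (\ref{member}), (\ref{limit})
and (\ref{zero}), for all $t$,
\[
p\,\tilde\Lambda(t)+(1-p)e^{\nu(g(t)+\ii\pi)}\tilde\Lambda_\infty(t)=0 .
\]
Taking $t=0$ shows that $p=1/2$ and that $\nu$ is an odd integer. Then $\tilde g=\nu g$.
Because $\tilde\sigma^2=\nu\sigma^2$, the function $\log\tilde\Lambda-\nu\log\Lambda$ is
linear in $t$. It is zero, since $U$ and $\tilde U$ are centered. So $\tilde U$ is distributed
as the sum of $\nu$ independent copies of $U$. As $X_i=\sum_j\phi^jU_{i-j}$, it follows that
$\tilde L=L^\nu$. Now (\ref{limit}) at $t=0$ gives
\[
\tfrac12(1+e^{\nu d\tau})=2^{-\nu}(1+e^{d\tau})^\nu .
\]
Letting $\tau\to-\infty$ yields $\nu=1$, and $\tilde L=L$.

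(c) Use Lemma~\ref{position} with $\tilde X=X$ and $l=1$. Then
$g(t)=\log\E e^{t(h(X_0)-h_+)}$ is strictly convex. If a flat transform vanishes on $\Z$, the
irreducible set $\Z_{k+1}$ lies in one of its hyperplanes of zeros. This hyperplane has no real
point, so it does not contain the affine plane $(w,t)\mapsto z(w;R,1,k,t)$. The three points
$(w^\circ(R,1,k,t),t)$, for $t=-1,0,1$, therefore lie on a complex line. By (\ref{zero}),
$g(1)+g(-1)=2g(0)$, which is impossible.

(d) At $Z(R,1,k,t)$ the vector $z^+$ is real, so $L^W(z^+)>0$. For fixed $R$, $L^W(z^-)$ is an
entire function of $w$ alone which is positive on $\R$, so it has countably many zeros. By
(\ref{zero}), for some large $R$ the continuous function $t\mapsto w^\circ(R,1,k,t)$ is not
constant on $[-1,1]$. It therefore takes uncountably many values.
\end{proof}

\subsection{End of the proof}

(a) Take two representations of the same law, and a value of $q$ valid for both. Let $F$ and
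$\tilde F$ be the Laplace transforms of the two sums without their $q$-dependent terms. For
small purely imaginary $z\in E_m$, the transform of a $q$-dependent process at $z$ is non-zero
and is the product of its values at $z^-$ and $z^+$. Eliminating these terms, as in
\cite{GR16,GLL20}, gives
\[
F(z)\,\tilde F(z^-)\,\tilde F(z^+)=\tilde F(z)\,F(z^-)\,F(z^+).
\]
This identity extends analytically to $E_m$. Cancel, with their multiplicities, the laws in
$\M$ common to both representations. Suppose that some $X$ remains, say in $F$. The left side
vanishes on its set $\Z$. By Proposition~\ref{finger}, the right side does not. So nothing
remains.

(b) Take $q=0$. If $Y\overset d=X+\varepsilon$, independence shows that $\varepsilon$ is
light-tailed, and $L^Y=L^XL^\varepsilon$. So each $\Z_m$ is a component of the zero set of
$L^Y$. There are countably many possibilities for $\Z_2$. Fix one and a point $z$ on it, and
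let $K$ be the order of vanishing at $z$ of $L^Y$ on $\C^2$. On $\C^m$ the order at $z$ is at
most $K$, so at most $K$ components pass through $z$. By Proposition~\ref{finger}(b), two
different centered laws have different sets $\Z_m$ for all large $m$. Hence at most $K$ laws
share this $\Z_2$.\qed

\section{Proofs of Theorems \ref{finite} and \ref{clt}}\label{proofest}

We assume (P1) and (P2) throughout. At a given $\theta$, we use on $\C^2$ the coordinates
$w=z_1+\phi z_2$ and $u=z_2$. Then
\[
L_\theta(z_1,z_2)=e^{\sigma^2u^2/2}\,\Gamma(w,u),\qquad
\Gamma(w,u)=\int e^{wx+uh(x)}f(x)\,dx .
\]

\subsection{The zeros move with the parameter}

\begin{lemma}\label{rigid}
For every $\theta\in\Theta$ and every non-zero direction, $\dot L_\theta/L_\theta$ is not
entire on $\C^2$.
\end{lemma}

\begin{proof}
We have $\dot L_\theta/L_\theta=\sigma\dot\sigma u^2+F(w,u)$, where
\begin{equation}\label{F}
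F(w,u)\,\Gamma(w,u)=\int e^{wx+uh(x)}\big(\dot f+u\dot bf\big)(x)\,dx .
\end{equation}
Suppose that $F$ is entire.

\emph{Step 1: $F$ is affine in $u$.} Fix a real $w$. For real $u$, the function
$g=e^{wx+uh}/\Gamma(w,u)$ is a probability density with respect to $\mu$. As $u\to\pm\infty$
we have $\log\Gamma(w,u)=\sup_x(uh(x))+o(|u|)$. Hence $\ell=\log(e+\|g\|_V)$ is $o(|u|)$.

Since $\E S=0$, (\ref{harris}) bounds the $j$th term of (\ref{mudot}) by $Ce^\ell\varrho^j$.
This term is also the mean of $S$ under a probability whose density $P^jg(X_1)$ is at most
$Ce^\ell V(X_1)$. By Jensen's inequality, for small $c$ its modulus is at most
\[
c^{-1}\log\big(Ce^\ell\,\E[V(X_1)e^{c|S|}]\big)=O(\ell).
\]
Summing the smaller of the two bounds gives $\int g\dot f=O(\ell^2)$. The same Jensen argument
gives $\mu(g|\dot b|)=O(\ell)$. So $F(w,u)=o(u^2)$ on the real axis.

In the half-plane $\pm\re u>0$, both $\Gamma$ and the right side of (\ref{F}) become bounded
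after multiplication by $e^{\mp\|h\|_\infty u}/(1\pm u)$. By Lemma~\ref{krein}, $F(w,\cdot)$
is affine. By analytic continuation in $w$, we get $F=F_0(w)+uF_1(w)$ with $F_0,F_1$ entire.

\emph{Step 2: $F_0$ is affine and $F_1$ is constant.} For $w\in\C$, let $\nu_0$ and $\nu_1$ be
the images under $h$ of the finite measures $e^{wx}(\dot f-F_0f)dx$ and
$e^{wx}(\dot b-F_1)fdx$. Equation (\ref{F}) says that
$\int e^{uy}d\nu_0+u\int e^{uy}d\nu_1=0$ for all $u$. So $\nu_0$ is the distributional
derivative of $\nu_1$. That is, $\nu_1$ has density $\nu_0(-\infty,y]=-\nu_0(y,\infty)$.

Let $y\ne h_\pm$ be a regular value in the range of $h$. By Sard's theorem such values are
dense in the range. The set $h^{-1}(y)$ is finite, and we call $x_y$ its largest element. If
$y>h_+$, comparing the two expressions for the density of $\nu_1$ at $y$ gives
\begin{equation}\label{level}
\int_{\{h>y\}}e^{wx}(\dot f-F_0f)\,dx
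+\sum_{h(x)=y}e^{wx}\big(\dot b(x)-F_1\big)\frac{f(x)}{|h'(x)|}=0 .
\end{equation}
If $y<h_+$, the integral is replaced by $-\int_{\{h<y\}}$. In both cases the domain of
integration lies to the left of $x_y$ and contains a left neighbourhood of it. The sign of
$h'(x_y)$ is that of $h_+-y$.

Multiply (\ref{level}) by $e^{-wx_y}|h'(x_y)|/f(x_y)$. This gives
\[
\alpha_y(w)F_0(w)+\beta_y(w)F_1(w)=\chi_y(w),
\]
where $\alpha_y,\beta_y,\chi_y$ are bounded and holomorphic in $\re w>0$. As $w\to+\infty$ in
$\R$, we have $w\alpha_y(w)\to-h'(x_y)$ and $\beta_y(w)\to1$.

There are two admissible levels with different slopes $h'(x_y)$. Indeed, if $h$ takes values
on both sides of $h_+$, we get slopes of both signs. Otherwise, let $y\to h_+$. Then $x_y$
tends to $+\infty$ or to a global extremum of $h$, so the non-zero number $h'(x_y)$ tends to
$0$.

Cramer's rule for these two levels shows that $F_0$ and $F_1$ are quotients of bounded
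holomorphic functions in $\re w>0$, and that $F_0(w)=O(w)$ and $F_1(w)=O(1)$ as $w\to+\infty$.
The left half-plane is treated in the same way, with $h_-$ and the smallest preimages.
Lemma~\ref{krein} applies. Since $F_0(0)=\int\dot f=0$, we obtain $F=cw+c_1u$ with $c,c_1$
real.

\emph{Step 3.} By stationarity, $\dot L_\theta/L_\theta$ takes the same value at $(z,0)$ and
at $(0,z)$. So $\dot\sigma=0$ and $c_1=c(1-\phi)$. At $u=0$, (\ref{F}) gives $\dot f=-cf'$.
Its derivative in $u$ at $0$ gives $h\dot f+\dot bf=c_1f-c(hf)'$. Hence
$\dot b=c_1-ch'=c(1-b')$, which contradicts (P2).
\end{proof}

\begin{lemma}\label{planes}
Every hyperplane of $\C^m$ on which $L_\theta$ vanishes has an equation
$\sum_i\phi^{i-1}z_i=w_0$, where $|w_0|\ge c>0$ uniformly in $\theta$ and $m$.
\end{lemma}

\begin{proof}
First let $m=2$. The function $\Gamma$ cannot vanish on a line $u=u_0$, by uniqueness of the
Laplace transform. Suppose that it vanishes on a line $w=w_0+au$ with $a\ne0$. Let $\nu$ be
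the image of $e^{w_0x}f(x)dx$ under $\psi(x)=x+h(x)/a$. Then $\int e^{v\zeta}d\nu(\zeta)=0$
for all $v\in\C$.

If $a$ is real, this forces $\nu=0$. That is impossible, because $\psi'\to1$ and so $\psi$
takes each large value exactly once.

If $a$ is not real, $\psi$ is injective and $\psi(\R)$ is the image of the graph of $h$ under a
real-linear isomorphism. This curve has zero area, lies in a horizontal strip, and its
complement has two components. For $z$ above or below the strip, $(\zeta-z)^{-1}$ is an
absolutely convergent integral of exponentials $e^{v\zeta}$. So the Cauchy transform
$\int(\zeta-z)^{-1}d\nu(\zeta)$ vanishes there, hence on both components, hence almost
everywhere. Applying $\bar\partial$ gives $\nu=0$, which is again impossible. So the only
lines of zeros are those of the form $w=w_0$.

In general, write the hyperplane as $\sum a_iz_i=1$. Restrict it to the coordinates $(i,i+1)$
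and use stationarity. The case $m=2$ gives $a_{i+1}=\phi a_i$. Finally, $w_0=1/a_1$ is a zero
of $L_\theta$ on $\C$, and these zeros stay away from $0$ uniformly in $\theta$.
\end{proof}

\subsection{Properties of the contrast}

The map $(a,\zeta)\mapsto a^2/\zeta$ is Lipschitz on the cone $\{0\le a\le|\zeta|\}$. So
$\kappa_\theta(z)$ is bounded and Lipschitz on $\Theta\times B$. Let $H$ be holomorphic near
$B$. For $v\in B$, let $\mathsf n(v)$ be the norm, in $\mathbb L^2$ of the normalized unit
circle, of the negative Fourier part of $\lambda\mapsto(\kappa_\theta H)(\lambda v)$. Then
$\mathsf n$ is Lipschitz and $\|M(\theta,H)\|^2=\int_B\mathsf n^2$. We claim that
\begin{equation}\label{equiv}
M(\theta,H)=0\iff H/L_\theta\text{ is holomorphic in the interior of }B.
\end{equation}
The implication from right to left is clear. Conversely, suppose that
$|H/L_\theta|\to\infty$ at an interior point $z$. Since $L_\theta(0)=1$, we can choose an
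interior point $v=tz$ with $t>1$ and $\varpi_\theta(v)>0$. Then
$\lambda\mapsto(H/L_\theta)(\lambda v)$ has a pole in the unit disc and none on its boundary.
So $\mathsf n(v)>0$, which proves (\ref{equiv}).

\begin{lemma}\label{choice}
There are $m_0,\rho_0$ with the following property for all $m\ge m_0$ and $\rho\ge\rho_0$. Let
$N$ be either holomorphic near $B$ and zero-free on $B$, or the transform of a flat process.
Then, for all $\theta\ne\theta_1$ in $\Theta$ and all non-zero directions,
\begin{equation}\label{sep}
M(\theta,N\dot L_\theta)\ne0,\qquad M(\theta,NL_{\theta_1})\ne0 .
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{equiv}), each of these properties persists when $m$ or $\rho$ increases. Each is also
open in the parameters.

Start with $N=1$. Lemma~\ref{rigid} and compactness give one pair $(m,\rho)$ for which the
first property holds for all $\theta$ and all unit directions. Since
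\[
M(\theta,L_{\theta_1})=M(\theta,L_{\theta_1}-L_\theta)
=M\big(\theta,(\theta_1-\theta)\cdot\nabla_\theta L_\theta\big)+o(|\theta_1-\theta|)
\]
uniformly, the second property then holds near the diagonal. For any $\theta\ne\theta_1$, the
quotient $L_{\theta_1}/L_\theta$ fails to be entire on some $\C^m$. This follows from
Proposition~\ref{finger}(b) and (P2), because centering does not change the zeros. Compactness
away from the diagonal now gives a pair $(m_1,\rho_0)$ for which (\ref{sep}) holds with $N=1$.
By (\ref{equiv}) it holds for all zero-free $N$.

Now let $N$ be flat, $m=m_1+j$, and let $H$ be $\dot L_\theta$ or $L_{\theta_1}$. By
stationarity, $H/L_\theta$ fails to be holomorphic at some $z\in\C^m$ with $|z|<\rho_0$ and
$z_1=\dots=z_j=0$. At this point $|\sum\phi^{i-1}z_i|\le C|\phi|^j$. By Lemma~\ref{planes},
for $j$ large, uniformly in $\theta$, no hyperplane of zeros of $L_\theta$ passes through $z$.
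Suppose that $NH/L_\theta$ were holomorphic near $z$. The polar hypersurface of $H/L_\theta$
near $z$ would lie in $\{N=0\}$, so it would contain a germ of hyperplane through $z$. Then
$L_\theta$ would vanish on that hyperplane, a contradiction. Take $m_0=m_1+j$.
\end{proof}

From now on $m\ge m_0$ and $\rho\ge\rho_0$. Fix $\theta^*\in\Theta$. For an interior point $v$
of $B$ with $\varpi_{\theta^*}(v)>0$, the directions for which
$\lambda\mapsto(\dot L_{\theta^*}/L_{\theta^*})(\lambda v)$ has no pole in the unit disc form a
linear subspace. By Lemma~\ref{choice}, these subspaces have trivial intersection. So finitely
many points $v_1,\dots,v_J$ already detect a pole for every non-zero direction. We call them
\emph{test points} at $\theta^*$.

\begin{lemma}\label{cover}
For each $A_1$ there are $K,C,c$ with the following property. If $H$ is entire, $H(0)=1$ and
$|H|\le A_1$ on $3B$, then for every $\delta>0$ the set
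$\{\theta\in\Theta:\|M(\theta,H)\|\le\delta\}$ is covered by $K$ balls of radius $C\delta^c$.
\end{lemma}

\begin{proof}
We may assume that $\delta$ is small. By compactness it suffices to work near a point
$\theta^*$, with test points $v_j$. Let $p_{j,\theta}$ be the monic polynomial whose roots are
the zeros of $\lambda\mapsto L_\theta(\lambda v_j)$ in the unit disc. Near $\theta^*$, its
degree is constant and its roots stay in a smaller disc. Its coefficients are $C^1$ in
$\theta$, because the power sums of the roots are contour integrals. The difference
$\dot L_\theta/L_\theta-\dot p_{j,\theta}/p_{j,\theta}$ is holomorphic in the disc. So the map
$\theta\mapsto(p_{j,\theta})_j$ has an injective differential at $\theta^*$, and near
$\theta^*$
\begin{equation}\label{embed}
|\theta-\theta_1|\le C\max_j\|p_{j,\theta}-p_{j,\theta_1}\| .
\end{equation}

Let $\|M(\theta,H)\|\le\delta$. Since $\mathsf n$ is Lipschitz on a ball of real dimension
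$2m$, we have $\mathsf n(v_j)\le C\delta^{1/(m+1)}$. At a root $\lambda_0$ of $p_{j,\theta}$,
Cauchy's formula reads
\[
H(\lambda_0v_j)=\frac1{2\pi\ii}\oint_{|\lambda|=1}\frac{H(\lambda v_j)}{L_\theta(\lambda v_j)}
\cdot\frac{L_\theta(\lambda v_j)}{\lambda-\lambda_0}\,d\lambda .
\]
The second factor is holomorphic in the disc, so only the negative modes of the first
contribute. As $\varpi_\theta(v_j)$ is bounded below,
$|H(\lambda_0v_j)|\le C\delta^{1/(m+1)}$.

By Jensen's formula, $\lambda\mapsto H(\lambda v_j)$ has at most $\log A_1/\log(3/2)$ zeros
$\lambda_i$ in $|\lambda|<2$. Dividing by their Blaschke product in that disc and using
Harnack's inequality gives $|H(\lambda v_j)|\ge c\prod_i|\lambda-\lambda_i|$ for
$|\lambda|\le1$. So each root of $p_{j,\theta}$ is within $C\delta^c$ of some $\lambda_i$. The
vector $(p_{j,\theta})_j$ is therefore within $C\delta^c$ of one of a bounded number of
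vectors, which depend on $H$ but not on $\theta$. We conclude by (\ref{embed}).
\end{proof}

\subsection{Proof of Theorem \ref{finite}}

Put $\mathcal E_n=\sup_{3B}|\widehat L_n-L_{\theta_0}N_n|$. For $z\in4B$, (\ref{harris}) gives
$|\mathrm{Cov}(e^{z\cdot\X_i},e^{z\cdot\X_j})|\le C\varrho^{|i-j|}$. Hence the variance of
$\widehat L_n(z)$ is at most $Cn^{-2}\sum_ie^{8\rho|\be_i|}\le CA/n$. Integrating over $4B$
and using the mean value inequality for holomorphic functions,
\begin{equation}\label{En}
\E\,\mathcal E_n^2\le CA/n .
\end{equation}
Since $M(\theta_0,L_{\theta_0}N_n)=0$, we also have
$\mathcal C_n(\theta_0)\le C\mathcal E_n$.

(a) With probability at least $1-\alpha$ we have $\mathcal E_n\le C(\alpha n)^{-1/2}$, and the
set then contains $\theta_0$. If $\alpha n<1$, one ball covers $\Theta$. Otherwise
$\widehat L_n$ is bounded on $3B$ by a constant on the same event, and Lemma~\ref{cover}
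applies.

(b) We claim that
\begin{equation}\label{lower}
\|M(\theta,L_{\theta_0}N)\|\ge c\,|\theta-\theta_0|
\end{equation}
for all $\theta,\theta_0\in\Theta$ and all entire $N$ with $|N|\le A$ on $3B$ and
$|N|\ge\delta$ on $B$. If not, take a sequence of triples $(\theta,\theta_0,N)$ along which the
ratio of the two sides tends to $0$. By Montel's theorem we may assume that the triples
converge, and that $(\theta_0-\theta)/|\theta_0-\theta|$ converges too. If the two limit
parameters differ, this contradicts the second part of (\ref{sep}). If they coincide, the
identity $M(\theta,L_{\theta_0}N)=M(\theta,(L_{\theta_0}-L_\theta)N)$ leads to a contradiction
with the first part. This proves (\ref{lower}). Taking $N=N_n$,
\begin{equation}\label{basic}
c\,|\widehat\theta_n-\theta_0|\le\mathcal C_n(\widehat\theta_n)+C\mathcal E_n
\le\mathcal C_n(\theta_0)+C\mathcal E_n\le C\mathcal E_n,
\end{equation}
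and (\ref{En}) gives the bound. Finally, on $B$ we have
$|N_n-1|\le n^{-1}\sum_ie^{\rho|\be_i|}-1\le A^{1/8}-1$. This is less than $1/2$ when
$A\le25$.\qed

\subsection{Proof of Theorem \ref{clt}}

By the ergodic theorem, almost surely $n^{-1}\sum_ie^{8\rho|\be_i|}$ converges to a constant
and $N_n\to N$ locally uniformly. By (\ref{En}) applied conditionally,
$\mathcal E_n=O_{\mathbb P}(n^{-1/2})$.

\emph{Local minimizer.} Suppose that $\mathcal I$ is invertible. As $\theta\to\theta_0$ and
$n\to\infty$,
\begin{equation}\label{taylor}
M(\theta,L_{\theta_0}N_n)=M\big(\theta,(L_{\theta_0}-L_\theta)N_n\big)
=-(\theta-\theta_0)\cdot D+o(|\theta-\theta_0|).
\end{equation}
So for large $n$, (\ref{lower}) holds with $N_n$ on a fixed closed ball $\mathcal U$ around
$\theta_0$. As in (\ref{basic}), any minimizer $\bar\theta_n$ of $\mathcal C_n$ over
$\mathcal U$ satisfies $\bar\theta_n-\theta_0=O_{\mathbb P}(n^{-1/2})$. Since $\kappa_\theta$
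is Lipschitz, (\ref{taylor}) gives, uniformly for $\sqrt n\,|\theta-\theta_0|$ bounded,
\[
M(\theta,\widehat L_n)=M(\theta_0,\widehat L_n)-(\theta-\theta_0)\cdot D
+o_{\mathbb P}(n^{-1/2}).
\]
Minimizing the norm of the main term is a least squares problem with Gram matrix $\mathcal I$.
As $\Pi$ is self-adjoint and $\Pi D_k=D_k$, we obtain
\[
\sqrt n(\bar\theta_n-\theta_0)
=\mathcal I^{-1}\frac1{\sqrt n}\sum_{i=1}^n\Psi(\Y_i)+o_{\mathbb P}(1).
\]
For every $e\in\R^m$ we have
$\E\Psi_k(\X_1+e)=\re\langle\varpi_{\theta_0}e^{z\cdot e},D_k\rangle=0$. Let $\mathcal F_i$ be
generated by the whole process $\varepsilon$ and by $(X_j)_{j<i+m}$. Then (\ref{harris}) gives
$\|\E[\Psi(\Y_i)\mid\mathcal F_0]\|_2\le C\varrho^i$. The pair $(X,\varepsilon)$ is ergodic,
being the product of a mixing process and an ergodic one. Gordin's theorem \cite{Go69} gives
the central limit theorem for adapted, stationary, ergodic and square integrable sequences for
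which these norms are summable. So $\bar\theta_n$ satisfies (\ref{normal}).

\emph{Part (a).} The first part of (\ref{sep}) says that $\mathcal I$ is invertible. The
second shows that $\|M(\theta,L_{\theta_0}N)\|$ is bounded below outside $\mathcal U$. Hence,
almost surely for large $n$, (\ref{lower}) holds with $N_n$ on all of $\Theta$. By
(\ref{basic}), $\widehat\theta_n\in\mathcal U$ with probability tending to one.

\emph{Part (b).} With probability tending to one, the set
$\{\mathcal C_n\le n^{-1/2}\log n\}$ contains $\theta_0$ and, by Lemma~\ref{cover}, is covered
by $K$ balls of diameter less than $1/\log n$. Each ball contributes at most one point to
$\mathcal L_n$.

If $\mathcal I$ is invertible, the part of this set inside $\mathcal U$ lies within
$Cn^{-1/2}\log n$ of $\theta_0$. Points selected outside $\mathcal U$ do not delete it. So
exactly one point is selected in $\mathcal U$, and it is a minimizer $\bar\theta_n$.

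Finally, take test points $v_j$ at $\theta_0$. Let $\mathcal S$ be the finite set of zeros of
$L_{\theta_0}$ in the discs $\{\lambda v_j:|\lambda|<1\}$. The noise $a\varepsilon$ has
transform $N(az)$. If this is non-zero on $\mathcal S$, it cancels none of the poles detected
by the test points, and $\mathcal I$ is invertible by (\ref{equiv}). For each
$z\in\mathcal S$, the entire function $a\mapsto N(az)$ equals $1$ at $a=0$, so its zeros form
a discrete set.\qed

\section{Proof of the Applications}\label{proofappl}

\subsection{Proof of Corollary \ref{examples}}

In both models, $h_\theta$ and its first two derivatives in $\theta$ are bounded in $x$,
locally uniformly in $\theta$. Moreover $h_\theta$ is non-constant, has limits at
$\pm\infty$, and $h_\theta'\to0$. So (P1) holds.

The graph of $h_\theta$ has a unique centre of symmetry, which lies above $x=0$. A translate
of the process can therefore belong to the family only if the translation is zero. The law of
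the process determines $b$ and $\sigma$, and these determine $\theta$.

For the logistic drift, the functions $1$, $x$, $\tanh(\lambda x)$, $x\cosh^{-2}(\lambda x)$
and $\cosh^{-2}(\lambda x)$ are linearly independent. The last one appears in $1-b'$ but not
in $\dot b$. For the exponential drift, $\dot b$ is odd, while $1-b'$ is even and not
identically zero. In both cases $\dot b=c(1-b')$ forces $c=0$, and then the derivatives of all
the coefficients of $b$ vanish. So (P2) holds.\qed

\subsection{Proof of Corollary \ref{sv}}

We have $|\varphi(t)|^{-2}=\cosh(\pi t)$ and
\[
v_z^*(t)=e^{(z+\ii t)^2/2}\int_{-T}^Te^{(z+\ii t)x}dx .
\]
So $u_z(y)$ is entire in $z$, and $\sup_y|u_z(y)|\le Ce^{3\rho T}$ for $|z|\le2\rho$. Fourier
inversion gives $\E u_z(x+\log\xi_1^2)=v_z(x)$.

Condition on $\varepsilon$ and let $z\in2B$. By (\ref{harris}), the variance of
$\widehat L_n^{\,T}(z)$ is at most $Ce^{6m\rho T}/n=Cn^{2\delta-1}$. For every $A$,
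\[
|e^{z_jx}-v_{z_j}(x)|\le C_A\,e^{(2\rho+A)|x|-AT}.
\]
Since $X$ and $\varepsilon$ are stationary and light-tailed, the conditional mean of
$\widehat L_n^{\,T}$ differs from $L_{\theta_0}N_n$ by $O_{\mathbb P}(e^{-AT})$, uniformly on
$2B$. Taking $A$ large and using the mean value inequality,
\[
\sup_B|\widehat L_n^{\,T}-L_{\theta_0}N_n|=O_{\mathbb P}(n^{-1/2+\delta}).
\]
The proof of Theorem~\ref{clt}(a) shows that (\ref{lower}) holds with $N_n$ on all of $\Theta$
for large $n$. We conclude as in (\ref{basic}).\qed

\end{document}
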